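# Local-feature detection when every Gaussian observation has its own precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse correlation matrices of spatio-temporal data are often modeled as combinations of $D$ known basis matrices, and one asks when a given basis matrix is active. The usual methods need many observations with the same, or nearly the same, matrix. We show that one observation per matrix can suffice. Let $n$ independent centered Gaussian vectors of length $m$ have arbitrary precision matrices in the span of the basis matrices, with eigenvalues in $[1/b,b]$. A Frobenius-normalized coefficient that they share can be estimated with error $Cn^{-1/2}(\log n)^{1+\min(m,D^2)/4}$, where $C$ depends only on $D$ and $b$. If the coefficient is not shared, the estimator targets an average with positive weights. This separates null regions from sufficiently strong signals of a common sign, without smoothness in time or any bound on $m$. For an edge of a fixed graphical model, the minimax rate is exactly $n^{-1/2}(\log n)^{\kappa/4}$, where $\kappa$ is the largest number of other, internally disjoint, paths between its endpoints. For unstructured matrices, detecting an edge of a small constant strength requires exponentially many observations in $m$.

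**Keywords:** Basis matrices; Diverging cluster size; Incidental parameters; Local feature; Minimax rate

## 1. Introduction

Writing an inverse correlation matrix as a linear combination of basis matrices [17] gives each pattern of association its own coefficient. Zheng, Xue and Qu [21] let these coefficients vary over time and sought the time regions in which a pattern is absent. Their theory assumes that the coefficients are smooth, that all subjects share them, and that the cluster size is fixed.

Their application was to resting-state fMRI. Resting subjects follow no common stimulus, so their connectivity at a given scan need not agree. Pooling such subjects can create a pattern that none of them has, because inversion does not commute with averaging. We therefore ask whether a local feature can be detected when each subject, at each time, has a different matrix that is observed only once.

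We answer this question for centered Gaussian data with eigenvalues bounded above and below. For every choice of basis matrices, a shared coefficient can be estimated at the parametric rate up to a power of $\log n$, whatever the other coefficients do. For a fixed number of basis matrices, the bound is uniform in the cluster size. We also determine the exact power of the logarithm for every edge of every fixed graph. Finally, without structure the required sample size is exponential in the cluster size.

Related work on changing graphical models borrows strength through smoothness [22], stationary blocks [20], or large samples from several populations [2,10]. Garg et al. [8] study few samples from each of many discrete distributions, with the average distribution as the target. Our problem is one of incidental parameters [15]. These are classically removed by conditioning [1] or by exact or approximate differencing [3,6], and identification without a root-$n$ rate is known to occur [5]. We know of no earlier general rate, or exact logarithmic exponent, for the present model.

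Several of our tools have precedents. Localizing where nuisance terms vanish resembles the use of "stayers" in panel data [9]. Integration by parts underlies score matching [7]. Logarithmic losses are familiar in the estimation of normal mixture densities [12]. The main new step is a second-order estimating function that localizes at most $D^2$ coordinates and has a variance bound free of the cluster size.

Section 2 constructs the estimator and Section 3 states the results. Section 4 covers implementation, Section 5 is a discussion, and the Appendix contains the proofs.

## 2. Methodology

### 2.1. Background

Let $X_i(t)\in\mathbb R^m$ be the centered residual vector of subject $i\in\{1,\dots,n\}$ at time $t\in\{t_1,\dots,t_r\}$. Let $M_1,\dots,M_D$ be linearly independent symmetric matrices with span $\mathcal L$. The model is
$$X_i(t)\sim N\{0,K_i(t)^{-1}\},\qquad K_i(t)=\sum_{d=1}^D\alpha_{id}(t)M_d. \tag{1}$$
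For standardized residuals, $K_i(t)$ is an inverse correlation matrix. We allow this case but do not require unit variances. We drop $t$ when considering a single time.

We write $\langle A,A'\rangle=\operatorname{tr}(AA')$ for symmetric matrices. The symbol $|\cdot|$ denotes the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|$ denotes the operator norm. Fix $B\in\mathcal L$ with $|B|=1$, and put $\theta_i=\langle B,K_i\rangle$.

To study the $d$th coefficient, take the component of $M_d$ orthogonal to the other basis matrices. Let $\Delta_d$ be its norm and $B$ its normalization. Then $\theta_i$ equals $\theta_{id}=\Delta_d\alpha_{id}$.

Two standard approaches fail. Let $x_1=a_ix_3+e_1$ and $x_2=a_ix_3+e_2$ for subject $i$, where $x_3,e_1,e_2$ are independent standard normal variables. Every subject has $(K_i)_{12}=0$. In the pooled covariance matrix, however, the partial covariance of $x_1$ and $x_2$ equals the empirical variance of the $a_i$. Conditional likelihood is degenerate here, since the statistics sufficient for the other entries determine $x_1x_2=(x_1x_3)(x_2x_3)/x_3^2$.

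### 2.2. Local feature selection

The $N(0,K^{-1})$ density $f_K$ satisfies
$$\nabla^2f_K(x)=(Kxx^\top K-K)f_K(x).$$
At the origin this is a positive multiple of $-K$, but localizing there is too costly when $m$ is large. We localize a few coordinates and remove the remaining quadratic term by projection.

Let $A_1,\dots,A_D$ be an orthonormal basis of $\mathcal L$. Choose unit vectors $u_1,\dots,u_D$ that maximize $|\det(u_j^\top A_ku_j)_{j,k}|$, and put
$$W=\operatorname{span}\{A_ku_j:1\le j,k\le D\},\qquad \ell=\dim W\le q:=\min(m,D^2).$$
Write $x=z+y$ with $z\in W$ and $y\in W^\perp$. Let $Q=Q(y)$ be the orthogonal projector of $\mathbb R^m$ onto $(\mathcal Ly)^\perp$. Define
$$\Gamma_{jk}=\langle QA_jQ,A_k\rangle,\qquad H(y)=\sum_{j,k}(\Gamma^{-1})_{jk}\langle B,A_k\rangle\,QA_jQ .$$
Lemma 1 shows that $\Gamma$ is invertible.

The function $H$ can be discontinuous where $\dim\mathcal Ly$ drops, so we damp it there. Let $\rho=\max_{y\in W^\perp}\dim\mathcal Ly$. If $\rho=0$, put $\phi=1$. Otherwise, order the basis so that the exterior product $P(y)=A_1y\wedge\dots\wedge A_\rho y$ is not identically zero on $W^\perp$, and put
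$$J=(P,\nabla P,\dots,\nabla^\rho P),\qquad \phi=|P|^4/|J|^4 .$$

In each dimension, fix a real Schwartz function $\chi$ whose Fourier transform equals one on the unit ball. Let $h=(4b\log n)^{-1/2}$, with $b$ as in (C2) below, and let $\chi_h(z)=h^{-\ell}\chi(z/h)$. Set
$$g(x)=\chi_h(z)\phi(y),\qquad U(x)=g(x)H(y),\qquad F(x)=-\sum_{j,k=1}^m\partial_j\partial_kU_{jk}(x).$$
The estimator is
$$\hat\theta=\sum_{i=1}^nF(X_i)\Big/\sum_{i=1}^ng(X_i), \tag{2}$$
with value zero if the denominator vanishes.

For simultaneous detection with error probability $\gamma\in(0,1)$, form $L=\lceil4\log(rD/\gamma)\rceil$ disjoint groups of $\lfloor n/L\rfloor$ subjects. Let $\tilde\theta_d(t)$ be a median of the $L$ group estimators (2) for coefficient $d$ at time $t$. Declare $M_d$ absent at $t$ if $|\tilde\theta_d(t)|\le\lambda_n$, with $\lambda_n$ given in Corollary 1.

## 3. Asymptotic property

We use two conditions.

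**(C1)** Subjects are independent and satisfy (1). Dependence over time within a subject is arbitrary.

**(C2)** For a known $b>1$, all eigenvalues of all $K_i(t)$ lie in $[1/b,b]$.

No relation is assumed between the matrices of different subjects or times.

**Theorem 1.** *There are constants $C$ and $n_0$, depending only on $D$ and $b$, with the following property. Under (C1)–(C2) and for $n\ge n_0$, the weights $w_i=\mathrm E\,g(X_i)$ lie in $[1/C,C]$, and*
$$\Pr\left\{\left|\hat\theta-\frac{\sum_iw_i\theta_i}{\sum_iw_i}\right|>C(1+s)\frac{(\log n)^{1+q/4}}{\sqrt n}\right\}\le\frac1{10}.$$
*Here $q=\min(m,D^2)$, and $s$ is the empirical standard deviation of $\theta_1,\dots,\theta_n$.*

If the $\theta_i$ are equal, then $s=0$ and the target is their common value. If they are nonnegative, the target is at least $C^{-2}$ times their mean. When $I\in\mathcal L$, comparing $K=I$ with $K=I+cn^{-1/2}B$ shows that an error of order $n^{-1/2}$ is unavoidable even for identical subjects.

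**Corollary 1.** *Assume (C1)–(C2) and $\lfloor n/L\rfloor\ge n_0$. Let $\lambda_n=C(\log n)^{1+q/4}(2L/n)^{1/2}$. With probability at least $1-\gamma$, the following hold for all $d$ and all observation times $t$.*

*(a) If $\alpha_{id}(t)=0$ for every $i$, then $M_d$ is declared absent at $t$.*

*(b) Suppose that the $\theta_{id}(t)$ have a common sign and*
$$\min_i|\theta_{id}(t)|>\lambda_n\Big\{2+\max_{i,i'}|\theta_{id}(t)-\theta_{i'd}(t)|\Big\}.$$
*Then $M_d$ is declared present at $t$, and $\tilde\theta_d(t)$ has that sign.*

We next show that the logarithms are necessary. We also allow each $K_i$ to generate $p$ independent observations. This covers $p$ synchronized subjects observed at $n$ independent times.

Let $\mathcal R_{n,p}$ be the infimum of those $\varepsilon$ for which some estimator satisfies $\Pr(|\hat\theta-\theta|>\varepsilon)\le1/10$ whenever $K_1,\dots,K_n\in\mathcal L$ satisfy (C2) and share the value $\theta=\langle B,K_i\rangle$. For a graph $G$ on $\{1,\dots,m\}$, let $\mathcal L_G$ consist of the symmetric matrices whose off-diagonal entries vanish at nonedges.

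**Theorem 2.** *Let $\{1,2\}$ be an edge of $G$. Let $\kappa$ be the largest number of paths from 1 to 2 that avoid this edge and pairwise share no interior vertex. Take $\mathcal L=\mathcal L_G$ and $\theta=\sqrt2K_{12}$. For fixed $G$ and $b$, as $n\to\infty$,*
$$\mathcal R_{n,1}\asymp n^{-1/2}(\log n)^{\kappa/4}.$$
*For every fixed $p$,*
$$\mathcal R_{n,p}\le Cn^{-1/2}(\log n)^{(\kappa+1-p)_+/4},\qquad n\ge3,$$
*where $C$ depends only on $\kappa$, $p$ and $b$. This order is exact if the edge lies in a complete subgraph with $\kappa+2$ vertices.*

In the complete graph, each additional replicate thus removes exactly one factor $(\log n)^{1/4}$, until the parametric rate is reached at $p=m-1$. The proof also gives recovery of an unknown sparse graph from one observation per matrix.

**Corollary 2.** *Assume (C1)–(C2) at one time, with $\mathcal L=\mathcal L_G$ for an unknown graph of maximum degree at most a known $\bar d$. Suppose that $n\ge3$ and*
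$$\lambda=(\log n)^{\bar d/2}\{\log(m/\gamma)/n\}^{1/2}\le1.$$
*Suppose that, for each edge, the entries $(K_i)_{uv}$ do not take both signs and their mean has absolute value at least $C\lambda$, where $C$ is a sufficiently large constant depending only on $\bar d$ and $b$. Then $G$ can be recovered with probability at least $1-\gamma$.*

The last theorem concerns matrices with no structure.

**Theorem 3.** *Let $\mathcal L$ consist of all symmetric $m\times m$ matrices, and assume (C1)–(C2) at one time.*

*(a) Fix $m$, $b$, and a matrix $B$ of trace zero and rank at least three. Then*
$$\mathcal R_{n,1}\asymp n^{-1/2}(\log n)^{1+m/4},$$
*so the exponent in Theorem 1 is attained.*

*(b) There are $c>0$ and $m_0$, depending only on $b$, such that the following holds for $m\ge m_0$ and $n\le e^{cm}$. For every test of "$(K_i)_{12}=0$ for all $i$" against "$(K_i)_{12}\le-c$ for all $i$", the two worst-case error probabilities sum to at least $1/2$.*

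## 4. Implementation

### 4.1. Examples of basis matrices

Take the identity, the exchangeable matrix, and the two AR(1) basis matrices, which have ones on the first off-diagonals and at the two diagonal corners, respectively. The first off-diagonal matrix has $\Delta_d\asymp\sqrt m$ for large $m$. If its coefficient is shared, Theorem 1 estimates it at rate $(nm)^{-1/2}$ up to logarithms of $n$, although the other three coefficients are subject-specific.

Without structure, the normalized exchangeable matrix is an example of $B$ in Theorem 3(a) for $m\ge3$. Its exponent is $1+m/4$, whereas a single off-diagonal entry has exponent $(m-2)/4$.

### 4.2. Tuning parameters

The functions $F$ and $g$ are determined by $\mathcal L$, $B$, $b$ and $n$, so they can be prepared before seeing the data. The bandwidth is explicit, and no sample correlation matrix is inverted. Subjects may also be observed at different times within a window, since this only changes the $K_i$.

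## 5. Discussion

Some restriction on signs is necessary for detection. Rotate a nonscalar precision matrix $K_0$ by a uniformly random orthogonal matrix. The resulting mixture density is proportional to $\mathrm E\exp(-|x|^2u^\top K_0u/2)$, with $u$ uniform on the sphere. This is also a mixture of spherical Gaussians, so its off-diagonal entries, which take both signs, cannot be detected.

Condition (C2) cannot simply be dropped either. Without it, the proof of Theorem 3(b) gives identical mixtures with $K_{12}=0$ and with $K_{12}<0$.

Unlike [21], we assume conditional normality and known means. Our upper bounds apply to correlation matrices, but our lower bounds use the freedom to vary the marginal variances. The constants grow quickly with $D$, and we make no claim about numerical performance.

The best exponent valid for all $m$ and all choices of $D$ basis matrices remains open. It is at most $1+D^2/4$. It grows at least linearly, since $\kappa$ triangles sharing an edge give $D=3\kappa+3$ and exponent $\kappa/4$.

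## Appendix

### A.1. Notation and lemmas

Positive constants $c,C$ may change from line to line. In A.1 and A.2 they depend only on $D$ and $b$.

**Lemma 1.** *For $y\in W^\perp$, the eigenvalues of $\Gamma$ lie in $[(1+2D^3)^{-1},1]$. For every $A\in\mathcal L$,*
$$H(y)Ay=0,\qquad\langle H(y),A\rangle=\langle B,A\rangle. \tag{3}$$

**Proof.** The quadratic forms of $A_1,\dots,A_D$ are linearly independent, so the maximal determinant defining the $u_j$ is nonzero. Let $u$ be a unit vector. By Cramer's rule and maximality, $(u^\top A_ku)_k$ is a combination of the vectors $(u_j^\top A_ku_j)_k$ with coefficients in $[-1,1]$. Hence $\|A\|\le\sum_j|u_j^\top Au_j|$ for $A\in\mathcal L$.

Since $y\perp W$, we have $u_j\perp\mathcal Ly$, and so $Qu_j=u_j$. Thus $\|A\|\le D|QAQ|$. As $I-Q$ has rank at most $D$,
$$|QAQ|^2\le|A|^2\le|QAQ|^2+2D\|A\|^2\le(1+2D^3)|QAQ|^2.$$
This proves the eigenvalue bounds, because $\Gamma$ is the Gram matrix of the $QA_jQ$. The identities (3) follow from $QAy=0$ and the definition of $H$. □

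**Lemma 2.** *The function $V=\phi H$ is twice continuously differentiable, and $|\nabla^jV|\le C$ for $j=0,1,2$.*

**Proof.** The case $\rho=0$ is trivial. Otherwise $\nabla^\rho P$ is a nonzero constant, so $J$ never vanishes. Also, $|\nabla^jP|\le|J|$ and $|\nabla^jJ|\le|J|$ for all $j$. We use the dimension-free chain rule bounds
$$|\nabla(\Theta\circ f)|\le\|\Theta'\|\,|\nabla f|,\qquad|\nabla^2(\Theta\circ f)|\le\|\Theta'\|\,|\nabla^2f|+\|\Theta''\|\,|\nabla f|^2 .$$

On $\{P\ne0\}$, put $R=|J|/|P|\ge1$ and $e=P/|P|$. For $j\le2$, these bounds give
$$|\nabla^je|\le CR^j,\qquad|\nabla^j\phi|\le CR^{j-4}.$$
On this set, $e$ is the exterior product of an orthonormal basis of $\mathcal Ly$. Therefore $(I-Q)_{jk}=\langle\iota_je,\iota_ke\rangle$, where $\iota_j$ is contraction with the $j$th coordinate vector. The bilinear map $(e,e')\mapsto(\langle\iota_je,\iota_ke'\rangle)_{j,k}$ has norm at most $\rho$, since $\sum_j|\iota_je|^2=\rho|e|^2$ for every $\rho$-vector $e$. Hence $|\nabla^jQ|\le CR^j$ for $j=1,2$.

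As a function of $Q$, the matrix $H$ and its first two derivatives are bounded by $C$, because $\|Q\|\le1$, $|A_j|=1$ and $\|\Gamma^{-1}\|\le C$. It follows that $|\nabla^jV|\le CR^{j-4}$ for $j\le2$.

Near a zero $y_0$ of $P$, we have $1/R=O(|y-y_0|)$. Thus $V$, $\nabla V$ and $\nabla^2V$, extended by zero on $\{P=0\}$, are all $O(|y-y_0|^2)$. This proves the claimed smoothness there. □

The rotation argument in the next lemma follows an idea of Kane [11].

**Lemma 3.** *If $y$ is centered Gaussian on $W^\perp$ with covariance at least $b^{-1}I$, then $\mathrm E\,\phi(y)\ge c$.*

**Proof.** We may assume $\rho\ge1$. Let $f$ be a nonzero vector-valued polynomial of degree at most $\rho$. Let $y'$ be an independent copy of $y$, and let $\zeta$ be an independent standard normal vector in the target space of $f$. Then
$$\tau(\omega)=\langle\zeta,f(y\cos\omega+y'\sin\omega)\rangle$$
is a trigonometric polynomial of degree at most $\rho$. Each $\tau(\omega)$ has the law of $\tau(0)$.

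By Mahler's inequality [14], the absolute values of the complex Fourier coefficients of $\tau$ sum to at most $4^\rho\exp\{(2\pi)^{-1}\int_0^{2\pi}\log|\tau|\}$. Logarithms of nonzero polynomials are Gaussian integrable, so
$$\mathrm E\log|\tau(0)+\tau'(0)|\le C+\mathrm E\log|\tau(0)|.$$
Integrating out $\zeta$ gives
$$\mathrm E\log|f(y)+\nabla f(y)y'|\le C+\mathrm E\log|f(y)|. \tag{4}$$

Given $y$, a singular value decomposition writes $|f+\nabla f\,y'|^2$ as $\sum_j\mu_j\xi_j^2$. Here $\mu_j>0$, each $\xi_j$ is a possibly degenerate normal variable with $\mathrm E\xi_j^2=1$, and $\sum_j\mu_j\ge(|f|^2+|\nabla f|^2)/b$. Such variables satisfy $\mathrm E\log\xi_j^2\ge-C$. Concavity of the logarithm and (4) now give
$$\mathrm E\log(|f|^2+|\nabla f|^2)\le C+\mathrm E\log|f|^2 .$$

Apply this to $f=(P,\dots,\nabla^kP)$ for $k=0,\dots,\rho-1$. We obtain $\mathrm E\log(|J|/|P|)\le C$, and Jensen's inequality completes the proof. □

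**Lemma 4.** *Let $x\sim N(0,K^{-1})$, where $K\in\mathcal L$ satisfies (C2), and let $\theta=\langle B,K\rangle$. For $n\ge n_0$,*
$$c\le\mathrm Eg\le C,\qquad\mathrm Eg^2\le Ch^{-\ell},\qquad|\mathrm E(F-\theta g)|\le C/n,\qquad\mathrm E(F-\theta g)^2\le Ch^{-\ell-4}.$$

**Proof.** First let $z$ be Gaussian in $\mathbb R^\ell$ with any mean, covariance at least $b^{-1}I$, and density $f$. The function $\hat\chi_h-1$ and its second derivatives are bounded and vanish on $\{|\omega|<1/h\}$. Parseval's identity gives
$$|\mathrm E\chi_h(z)-f(0)|+\max_{j,k}|\mathrm E\,z_jz_k\chi_h(z)|\le C\int_{|\omega|\ge1/h}e^{-|\omega|^2/(2b)}d\omega\le C/n. \tag{5}$$

Now return to $x=z+y$. Applying (5) conditionally on $y$ gives
$$\mathrm Eg=f_z(0)\,\mathrm E\{\phi(y)\mid z=0\}+O(1/n),$$
where $f_z$ is the marginal density of $z$. We have $f_z\le C$ and $f_z(0)\ge c$. Lemma 3 and $0\le\phi\le1$ yield the first two assertions.

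For a vector field $v$, define the Gaussian divergence $\delta v=x^\top Kv-\operatorname{div}v$. Suppose that $v$ is continuously differentiable and that $v,\nabla v$ grow at most polynomially. Integration by parts [16, Section 1.3] gives
$$\mathrm E\,\delta v=0,\qquad\mathrm E(\delta v)^2=\mathrm E\,v^\top Kv+\mathrm E\operatorname{tr}\{(\nabla v)^2\}\le b\,\mathrm E|v|^2+\mathrm E|\nabla v|^2. \tag{6}$$
Apply $\delta$ and $\operatorname{div}$ to matrices row by row. Then $\partial_j\delta U$ equals $\delta(\partial_jU)$ plus the $j$th column of $UK$. Two applications of (6) give
$$\mathrm E(\delta\delta U)^2\le C\sum_{j=0}^2\mathrm E|\nabla^jU|^2. \tag{7}$$

Take $v=UKx$. By (3) and the symmetry of $U$,
$$v=UKz,\qquad x^\top Kv=z^\top KUKz,\qquad\langle U,K\rangle=\theta g.$$
From $\operatorname{div}U=v-\delta U$, we obtain
$$-F=x^\top K\operatorname{div}U-\delta v+\delta\delta U.$$
The product rule gives
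$$x^\top K\operatorname{div}U=\operatorname{div}v-\theta g=x^\top Kv-\delta v-\theta g.$$
Combining these identities,
$$F-\theta g=2\delta v-\delta\delta U-z^\top KUKz. \tag{8}$$

The first two terms on the right have mean zero. The last has mean $O(1/n)$, by Lemma 2 and (5) applied given $y$.

Finally, by Lemma 2, each of $|v|$, $|\nabla v|$, $|z^\top KUKz|$ and $|\nabla^jU|$ for $j\le2$ is at most $C(1+|z|^2)\sum_{k\le2}|\nabla^k\chi_h(z)|$. Since $f_z\le C$, this bound has second moment at most $Ch^{-\ell-4}$. The last assertion follows from (6)–(8). □

### A.2. Proof of Theorem 1 and Corollary 1

Put $\bar\theta=\sum w_i\theta_i/\sum w_i$, $F_i=F(X_i)$ and $g_i=g(X_i)$. The bounds on the weights give $\sum(\theta_i-\bar\theta)^2\le Cns^2$. When $\sum g_i\ne0$,
$$\hat\theta-\bar\theta=\frac{\sum_i(F_i-\theta_ig_i)+\sum_i(\theta_i-\bar\theta)(g_i-w_i)}{\sum_ig_i}.$$
By independence and Lemma 4, the numerator has second moment at most $Cn(1+s^2)h^{-\ell-4}$. The denominator is at least $cn$, except with probability at most $Ch^{-\ell}/n$. Markov's inequality and $\ell\le q$ prove Theorem 1.

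For Corollary 1, fix $d$ and $t$. Let $\mathcal I$ be the smallest interval containing all $\theta_{id}(t)$, and let $\omega$ be its length. Each group estimator lies within $\lambda_n(1+\omega)$ of $\mathcal I$ with probability at least $9/10$. By Hoeffding's inequality, so does the median, except with probability at most $e^{-0.32L}\le\gamma/(rD)$. A union bound gives (a) and (b). □

### A.3. Proof of Theorem 2: Upper bound

Here constants depend on $\kappa$, $p$ and $b$. By Menger's theorem, some set $Z$ of $\kappa$ other vertices separates 1 from 2 once their edge is deleted. Let $S$ consist of the vertices outside $\{1,2\}\cup Z$.

No component of the subgraph on $S$ is adjacent to both 1 and 2, so $K_{1S}K_{SS}^{-1}K_{S2}=0$. The marginal density of $(x_1,x_2,x_Z)$ at $x_Z=0$ is therefore
$$c_K\exp\{-K_{12}x_1x_2-(k_1x_1^2+k_2x_2^2)/2\}, \tag{9}$$
with $c_K,k_1,k_2\in[c,C]$.

For $|\vartheta|\le b$, put
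$$\Psi_\vartheta(x)=x_1x_2e^{\vartheta x_1x_2}\mathbf 1(|x_1|\le1,\ |x_2|\le1).$$
Let $\mu_K(\vartheta)$ be its integral against (9). By symmetry $\mu_K(K_{12})=0$, and differentiation gives $c\le\mu_K'\le C$. Applying (5) in dimension $\kappa$, conditionally on $(x_1,x_2)$, yields
$$\mathrm E\,\Psi_\vartheta(x)\chi_h(x_Z)=\mu_K(\vartheta)+O(1/n). \tag{10}$$

Collect the $p$ observations from $K$ in an $m\times p$ matrix $X$. If $p\le\kappa$, define
$$F_\vartheta(X)=\int\Psi_\vartheta(Xw)\chi_h(X_Zw)\,dw,$$
where $dw$ is the uniform probability on the unit sphere of $\mathbb R^p$. Since $Xw\sim N(0,K^{-1})$, the mean of $F_\vartheta$ is given by (10).

If $w$ and $w'$ make an angle $\omega$, then
$$\mathrm E|\chi_h(X_Zw)\chi_h(X_Zw')|\le C\min(h^{-\kappa},|\sin\omega|^{-\kappa}).$$
The first bound is Cauchy–Schwarz. The second holds because the joint density of $(X_Zw,X_Zw')$ is at most $C|\sin\omega|^{-\kappa}$. For $p\ge2$, the angle has density proportional to $\sin^{p-2}\omega$. Hence, for all $1\le p\le\kappa$,
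$$\mathrm EF_\vartheta^2+\mathrm E(\partial_\vartheta F_\vartheta)^2\le Ch^{-(\kappa+1-p)}.$$

If $p>\kappa$, choose measurably a unit vector $w=w(X_Z)$ with $X_Zw=0$, and put $F_\vartheta(X)=\Psi_\vartheta(Xw)$. Given $X_Z$, the first two coordinates of $Xw$ have density (9), renormalized. Thus $F_\vartheta$ and its derivative are bounded. Its mean, which we again call $\mu_K$, has the two properties stated above.

In both cases, apply the inequality $\sup|Y|^2\le C\int_{-b}^b(Y^2+Y'^2)$ to the centered sample average. With probability at least $9/10$,
$$\sup_{|\vartheta|\le b}\Big|\frac1n\sum_i\{F_\vartheta(X_i)-\mu_{K_i}(\vartheta)\}\Big|\le Cn^{-1/2}(\log n)^{(\kappa+1-p)_+/4}.$$
The average of the $\mu_{K_i}$ vanishes at the common value $K_{12}$ and has slope at least $c$. A minimizer of $|\sum_iF_\vartheta(X_i)|$ over $[-b,b]$ therefore attains the stated rate. □

**Proof of Corollary 2.** We use a neighborhood search in the manner of [4], with constants depending on $\bar d$ and $b$. For $u\ne v$ and a set $Z$ of at most $2\bar d$ other vertices, let $Y_{uv|Z}$ be the sample average of $\Psi_0(x_u,x_v)\chi_h(x_Z)$. The kernel factor is one if $Z$ is empty.

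The summands and their variances are bounded by $C(\log n)^{\bar d}$. There are at most $m^{2\bar d+2}$ triples $(u,v,Z)$. By Bernstein's inequality, all these averages lie within $C\lambda$ of their means with probability at least $1-\gamma$.

If $Z$ contains every neighbor of $u$ other than $v$, the derivation of (10) applies. It gives
$$\mathrm EY_{uv|Z}=-\frac1n\sum_iw_i'(K_i)_{uv}+O(1/n),\qquad w_i'\in[c,C].$$
Consider the statistic
$$\max_{|Z_1|\le\bar d}\ \min_{|Z_2|\le\bar d}|Y_{uv|Z_1\cup Z_2}|.$$
For a nonedge, taking $Z_2$ to be the neighbors of $u$ shows that it is at most $C_1\lambda$. For an edge, take $Z_1$ to be the other neighbors of $u$. The assumed signal strength then makes it exceed $C_1\lambda$. Thresholding recovers $G$. □

### A.4. Proof of Theorem 2: Lower bound

Constants may now depend on $\mathcal L$, $B$, $p$ and $b$. Assume that $I\in\mathcal L$ and $\operatorname{tr}B=0$. Let $X$ be an $m\times p$ standard normal matrix, and let $\|\cdot\|_2$ be the corresponding $L^2$ norm.

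Put $T_A=\operatorname{tr}(X^\top AX)/2$. Let $T=(T_{E_1},\dots,T_{E_{D-1}})$, where the $E_j$ form a basis of $\{A\in\mathcal L:A\perp B\}$.

Call a sequence of polynomials $\mathcal P_k(T)=\sum_{\mathbf j}c_{\mathbf j}T^{\mathbf j}$ *admissible* if
$$\deg\mathcal P_k\le Ck,\qquad\sum_{\mathbf j}|c_{\mathbf j}|k^{|\mathbf j|}\le e^{Ck},$$
where $|\mathbf j|$ is the total degree. Constant sequences are admissible, as are finite sums and products of admissible sequences. The next lemma constructs priors by duality, in the spirit of [13].

**Lemma 5.** *Let $a\ge0$. If $\|T_B-\mathcal P_k(T)\|_2\le Ck^{-a}$ for an admissible sequence, then $\mathcal R_{n,p}\ge cn^{-1/2}(\log n)^a$ for large $n$.*

**Proof.** Let $\eta_0=\min\{1/8,(1-1/b)/2\}$. Choose $\eta\in(0,1)$ so that $E_s=\sum s_jE_j$ satisfies $\|E_s\|\le\eta_0$ on the cube $[-\eta,\eta]^{D-1}$. On this cube,
$$\|(s^\top T)^j\|_2/j!\le2^{-j}\|e^{2|s^\top T|}\|_2\le C2^{-j}. \tag{11}$$

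A univariate polynomial $f$ of degree at most $N$ satisfies $|f^{(j)}(0)|\le N^j\sup_{[-1,1]}|f|$, by V. Markov's coefficient inequality [18]. Take $N=k_0k\ge\deg\mathcal P_k$, with $k_0$ a large integer, and apply this inequality in each variable. On polynomials of degree at most $N$, with the supremum norm on the cube, the functional $f\mapsto\mathcal P_k(-\partial)f(0)$ then has norm at most $(k_0/\eta)^{Ck}e^{Ck}$.

By the Hahn–Banach and Riesz theorems, a signed measure $\nu$ on the cube represents this functional, with total variation $\|\nu\|$ obeying the same bound. Apply it to the degree-$N$ Taylor polynomial of $s\mapsto e^{-s^\top T}$. By (11),
$$\Big\|\int e^{-s^\top T}d\nu-\mathcal P_k(T)\Big\|_2\le C2^{-k_0k}\|\nu\|.$$
Fixing $k_0$ large enough gives
$$\|\nu\|\le e^{C_1k},\qquad\Big\|\int e^{-s^\top T}d\nu-T_B\Big\|_2\le Ck^{-a}.$$

Take $k=\lfloor(\log n)/(4C_1)\rfloor$ and $\varepsilon=c_0k^an^{-1/2}$, so that $\|\nu\|\le n^{1/4}$. Using the Jordan decomposition $\nu=\nu_+-\nu_-$, put
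$$v_0=1+\varepsilon\int e^{-s^\top T}d\nu_-,\qquad v_1=e^{-\varepsilon T_B}\Big(1+\varepsilon\int e^{-s^\top T}d\nu_+\Big).$$
After normalization, these are mixture densities relative to the standard normal law. Their components have precision matrices $I+E_s$ and $I+E_s+\varepsilon B$, respectively. For large $n$ these matrices satisfy (C2), with $\theta=0$ and $\theta=\varepsilon$.

Expanding $e^{-\varepsilon T_B}$ gives, for large $n$,
$$\|v_1-v_0\|_2\le C\varepsilon k^{-a}+C\varepsilon^2n^{1/4}\le2Cc_0n^{-1/2}.$$
Since $v_0\ge1$, the same bound holds for $\|\sqrt{v_1}-\sqrt{v_0}\|_2$, and normalization at most doubles it. For small $c_0$, the two $n$-fold product mixtures are therefore within $1/2$ in total variation.

An estimator that is accurate to $\varepsilon/3$ with probability $9/10$ would distinguish these mixtures with total error at most $1/5$. This is impossible. □

To construct admissible sequences, fix $\beta>0$ and use the normalized Laguerre polynomial
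$$\psi(\lambda)=\frac{L_k^{(\beta)}(\lambda/4)}{L_k^{(\beta)}(0)}=\sum_{j=0}^k\binom kj\frac{(-\lambda/4)^j}{(\beta+1)\cdots(\beta+j)}.$$
The identity $L_k^{(\beta)}=\sum_{j\le k}L_j^{(\beta-1)}$ and orthogonality [19, Section 5.1] give
$$\int_0^\infty\psi(\lambda)^2\lambda^{\beta-1}e^{-\lambda/4}d\lambda=4^\beta\Gamma(\beta)\binom{k+\beta}k^{-1}\le Ck^{-\beta}. \tag{12}$$
We have $\psi(0)=1$, and the $j$th coefficient is at most $2^k/j!$ in absolute value. Hence $\psi(\lambda)$ and $\{1-\psi(\lambda)\}/\lambda$ are admissible whenever $\lambda$ is a fixed linear form in $T$.

*The case $p=1$.* Take $\beta=1/2$ and choose $\kappa$ internally disjoint paths. For the $j$th path, put $\Pi_j=\prod_v\{1-\psi(x_v^2)\}$, where $v$ runs over its interior vertices.

The product of the monomials $x_ux_v$ along the edges of this path is $x_1x_2\prod_vx_v^2$. Thus both $\Pi_j$ and $x_1x_2\Pi_j$ are admissible, and so is
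$$x_1x_2\Big\{1-\prod_{j=1}^\kappa(1-\Pi_j)\Big\}.$$
This differs from $\sqrt2T_B=x_1x_2$ by $x_1x_2\prod_j(1-\Pi_j)$, a product of independent factors. By (12), $\|\psi(x_v^2)\|_2\le Ck^{-1/4}$, and hence $\|1-\Pi_j\|_2\le Ck^{-1/4}$. Lemma 5 applies with $a=\kappa/4$.

*The complete subgraph case.* If $p>\kappa$, use Lemma 5 with $a=0$ and $\mathcal P_k=0$. Otherwise, let $Z$ consist of the other $\kappa$ vertices of the complete subgraph. Write $\xi_v\in\mathbb R^p$ for the rows of $X$, and put $S=\sum_{v\in Z}\xi_v\xi_v^\top$ and $\beta=(\kappa+1-p)/2$.

For $j\ge1$, $\xi_1^\top S^j\xi_2$ is a sum of $\kappa^j$ products of $j+1$ inner products, each of which is linear in $T$. Thus $\xi_1^\top\{I-\psi(S)\}\xi_2$ is admissible. Its squared $L^2$ distance from $\sqrt2T_B=\xi_1^\top\xi_2$ is $\mathrm E\operatorname{tr}\psi(S)^2$.

The eigenvalues of the Wishart matrix $S$ have joint density proportional to
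$$\prod_j\lambda_j^{\beta-1}e^{-\lambda_j/2}\prod_{j<l}|\lambda_j-\lambda_l|.$$
The marginal density of an unordered eigenvalue is therefore at most $C\lambda^{\beta-1}e^{-\lambda/4}$. By (12), Lemma 5 applies with $a=\beta/2$. This completes the proof of Theorem 2. □

### A.5. Proof of Theorem 3

(a) The upper bound is Theorem 1. For the lower bound, we first show that the products $T_AT_{A'}$ with $A,A'\perp B$ span all quartic forms in $x$.

Suppose that a fully symmetric tensor $\Lambda$ annihilates these products. As a bilinear form on symmetric matrices, it vanishes on $B^\perp\times B^\perp$. Hence
$$\Lambda_{ijkl}=B_{ij}E_{kl}+E_{ij}B_{kl}$$
for some symmetric matrix $E$. Work in an eigenbasis of $B$ whose first three eigenvalues $\mu_1,\mu_2,\mu_3$ are nonzero.

For $i\ne j$, the equality $\Lambda_{iijj}=\Lambda_{ijij}$ gives $\mu_iE_{jj}+\mu_jE_{ii}=0$. The equations with $i,j\le3$ force $E_{11}=E_{22}=E_{33}=0$, and then every $E_{jj}$ vanishes. Next, for $i\ne j$, choose $l\le3$ different from both. The equality $\Lambda_{ijll}=\Lambda_{iljl}$ gives $\mu_lE_{ij}=0$. Thus $\Lambda=0$.

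It follows that $T_B|x|^2$ is a polynomial in $T$. Moreover, $|x|^2$ is linear in $T$, because $\operatorname{tr}B=0$. Thus $T_B\{1-\psi(|x|^2)\}$ is admissible. With $\beta=m/2+2$, (12) gives
$$\|T_B\psi(|x|^2)\|_2^2\le\mathrm E\{|x|^4\psi(|x|^2)^2\}\le Ck^{-m/2-2}.$$
Lemma 5 applies with $a=1+m/4$.

(b) Put $\kappa=m-2$ and fix a small $\tau>0$. Draw independently
$$(\pi_1,\pi_2,\pi_3)\sim\operatorname{Dirichlet}(\kappa/8,\kappa/8,\kappa/4),\qquad\zeta\sim N(0,I_\kappa),\qquad v\sim N(0,I_\kappa/\kappa),$$
and standard normal variables $e_1,e_2$. Define
$$u=2\tau\sqrt{\pi_2}\,v^\top\zeta,\qquad z=2\sqrt{\pi_1}\,\zeta,\qquad x=(u+e_1,\ u+e_2,\ z).$$
Given $(\pi,v)$, the vector $x$ is centered Gaussian, and its first two coordinates are conditionally independent given $z$. Its law is therefore a Gaussian mixture with $K_{12}=0$.

We now represent the same law differently. Write $u=\sigma e_0$, where $\sigma^2=4\tau^2\pi_2|\zeta|^2/\kappa$ and $e_0$ is standard normal and independent of $(\pi,\zeta)$. By the gamma representation of the Dirichlet law, the variables $\pi_1|\zeta|^2$, $\pi_2|\zeta|^2$ and $\zeta/|\zeta|$ are independent. Hence $\sigma$ is independent of $z$.

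We may thus generate $x$ by drawing $\pi_1$ and $\sigma$ independently, and then drawing a centered Gaussian vector with covariance
$$\operatorname{diag}(I_2+\sigma^2\mathbf 1\mathbf 1^\top,\ 4\pi_1I_\kappa).$$
In this representation $K_{12}=-\sigma^2/(1+2\sigma^2)<0$.

By gamma tail bounds, each of $4\pi_1$, $4\pi_2$, $|v|^2$ and $\sigma^2/\tau^2$ lies in $[1-\tau,1+\tau]$, except with probability at most $Ce^{-c_1\kappa}$. Here $C$ and $c_1$ depend only on $\tau$. On these events, the covariance matrices in both representations are within an absolute multiple of $\tau$ of $I$ in operator norm. For small $\tau=\tau(b)$, both satisfy (C2), and the second has $K_{12}\le-\tau^2/4$.

Draw the $n$ subjects independently from either representation. The data have the same law in both cases, so the two worst-case error probabilities of any test sum to at least $1-2nCe^{-c_1\kappa}$. This is at least $1/2$ when $n\le e^{cm}$, with $c$ small and $m$ large. □
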